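# A short proof and a correction of the single level reformulations of four bilevel programming problems with max–min lower level programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Guo (2017) reformulated four bilevel programming problems of one-shot decision theory as single level or min–max problems. We derive these reformulations from one elementary lemma and two short uses of quasi-concavity. The reformulation of Model IV and the first order reformulation of Model I hold as printed. The basic reformulations of Models I, II and III are false under the printed assumption. We prove them under one further condition: the likelihood term of the lower level program has no local maximum of height less than one. For a given likelihood function satisfying the printed assumption, this condition is necessary and sufficient for the reformulation to hold for every admissible satisfaction function. The underlying identities for the lower level optimal value hold under the printed assumption alone. Finally, we solve the newsvendor example of Zhu and Guo exactly, up to one scalar equation.

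**Keywords** Bilevel programming · Max–min optimization · Single level reformulation · Quasi-concavity · Newsvendor problem · One-shot decision theory

## 1 Introduction

In a bilevel programming problem (BLPP), a leader chooses $x$ and a follower answers with a point of the solution set $S(x)$ of a lower level program. An optimistic leader evaluates $x$ by the best point of $S(x)$, and a pessimistic leader by the worst one (Dempe 2002).

A BLPP is usually solved by removing the lower level. Karush–Kuhn–Tucker conditions serve this purpose when the lower level is convex. The optimal value function can be used without convexity, but it is seldom known explicitly (Outrata 1990; Ye and Zhu 1995; Lin et al. 2014). For pessimistic problems, Stein and Zemkoho (2026) recently gave a reformulation based on Wolfe duality.

Zhu and Guo (2017), cited below as ZG, studied four BLPPs with nonconvex nonsmooth lower levels that come from one-shot decision theory (Guo 2011). Let $X=[x_l,x_u]$ and $Y=[y_l,y_u]$ be nondegenerate intervals. Let the satisfaction function $f:X\times Y\to[0,1]$ and the likelihood function $g:Y\to[0,1]$ be continuous. Every model has a lower level program of the form

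$$
v(x):=\max_{y\in Y}\ \min\{w(y),u(x,y)\}, \tag{1.1}
$$

whose nonempty compact solution set is denoted by $S(x)$. The four models are as follows.

| Model | $w$ | $u$ | Upper level program |
|---|---|---|---|
| I | $g$ | $f$ | $\max_{x\in X}\max_{y\in S(x)}f(x,y)$ |
| II | $1-g$ | $f$ | $\max_{x\in X}\max_{y\in S(x)}f(x,y)$ |
| III | $g$ | $1-f$ | $\max_{x\in X}\min_{y\in S(x)}f(x,y)$ |
| IV | $1-g$ | $1-f$ | $\max_{x\in X}\min_{y\in S(x)}f(x,y)$ |

The main result of ZG (their Theorems 2.1, 2.3, 2.4 and 2.6) states that, under Assumption 2.1 below, $y\in S(x)$ may be replaced by the explicit constraint $u\le w$ in Models I, II and IV, and by $u=w$ in Model III. They argue by contradiction for each model separately, using auxiliary optimization problems. A first order variant for Model I (their Theorem 2.2) is obtained from a subdifferential formula and an analysis of five cases.

Our proof rests on one observation. If $u>w$ at a solution of (1.1), then the objective coincides with $w$ nearby, so that solution is a local maximizer of $w$. Excluding local maxima of $w$ below height one settles Models I and II at once. Models III and IV each take a few more lines.

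Such local maxima really must be excluded. Assumption 2.1 permits them, and **Theorems 2.1, 2.3 and 2.4 of ZG are false as printed**. We therefore prove these three theorems with the exclusion added, and show that no weaker additional condition on $g$ suffices. Their Theorems 2.2 and 2.5–2.7 are proved with no added hypothesis.

Several ingredients have predecessors. Problem (1.1) is a fuzzy decision problem in the sense of Bellman and Zadeh (1970). Reducing its value to a constrained maximum of one of the two functions goes back to Tanaka et al. (1974), and we claim no novelty for value identities of this kind. Functions whose local optima are global were studied by Zang and Avriel (1975). The use of crossing points and endpoints in Models III and IV comes from Guo and Ma (2014) and ZG, and the smoothing from Li and Fang (1997) and ZG. Further reformulations appear in Zhu (2019) and Zhu and Guo (2020). Of these works we had only ZG available in full, so our comparison of proofs is with that paper. No result from them is used below.

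Section 2 proves the reformulations and the necessity of the added condition. Section 3 treats the newsvendor example, and Sect. 4 concludes.

## 2 The reformulations of Models I, II, III and IV

We begin with the assumption of ZG and the condition to be added to it.

**Assumption 2.1** The function $g$ and the functions $f(x,\cdot)$, $x\in X$, are quasi-concave on $Y$. Moreover, $g(y_l)=g(y_u)=0$ and $g(y_c)=1$ for some $y_c\in(y_l,y_u)$.

**Condition (L)** Every local maximizer $y$ of $w$ on $Y$ satisfies $w(y)=1$.

Under Assumption 2.1, $g$ is nondecreasing on $[y_l,y_c]$ and nonincreasing on $[y_c,y_u]$. Condition (L) holds in all four models when this monotonicity is strict, and in particular when $g$ is strictly quasi-concave.

Let $B(x):=\{y\in Y\mid u(x,y)\le w(y)\}$ in Models I, II and IV, and let $B(x):=\{y\in Y\mid u(x,y)=w(y)\}$ in Model III. Define

$$
\Phi(x):=\max_{y\in S(x)}u(x,y),\qquad \Psi(x):=\max_{y\in B(x)}u(x,y).
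$$

Models I and II maximize $\Phi$ over $X$, and Models III and IV minimize it. The reformulations do the same with $\Psi$. Hence, if $\Phi=\Psi$, a model and its reformulation have the same global optimal decisions $x$. In the proofs, $x$ is fixed and usually omitted.

**Lemma 2.1** *Let $x\in X$.*

*(a) If $u\le w$ on a set $C\subset Y$ that meets $S$, then $\max_C u=v$ and $\operatorname{argmax}_C u=S\cap C$.*

*(b) If (L) holds, then $u\le w$ on $S$.*

*Proof* (a) On $C$ we have $u=\min\{w,u\}\le v$, with equality exactly at the points of $S$.

(b) Suppose that $u(y)>w(y)$ for some $y\in S$. By continuity, $\min\{w,u\}=w$ near $y$, so $y$ is a local maximizer of $w$. But $w(y)<u(y)\le1$, contrary to (L). □

Taking $C=S$ in (a) shows that, whenever $u\le w$ on $S$, we have $u=v$ on $S$ and so $\Phi=v$.

Theorems 2.1–2.7 below are numbered like their counterparts in ZG.

### 2.1 Reformulation of Model I

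**Theorem 2.1** *If (L) holds for $w=g$, then Model I has the same global optimal pairs $(x,y)$ and the same optimal value as*

$$
\max\{f(x,y)\mid f(x,y)\le g(y),\ x\in X,\ y\in Y\}. \tag{2.1}
$$

*Proof* Lemma 2.1(b) gives $S\subset B$. By Lemma 2.1(a), $S=\operatorname{argmax}_B u$ and $u=v$ on $S$. Thus, for each $x$, the two problems select the same points $y$ and attain the same value. □

**Theorem 2.2** *Suppose that Assumption 2.1 holds, that (L) holds for $w=g$, and that $g$ and $f(x,\cdot)$ are differentiable. Then Theorem 2.1 remains true when the constraint $g'(y)f_y'(x,y)\le0$ is added to (2.1).*

*Proof* Since $g'(y_l)\ge0\ge g'(y_u)$, a small step from any $y\in Y$ in the direction of $g'(y)$ stays in $Y$. If $g'(y)f'_y(x,y)>0$, this step increases both $g$ and $f$, so $y\notin S$. Hence the smaller feasible set still contains $S$, and the preceding proof applies. □

ZG assume for this theorem that $f(x,\cdot)$ is concave, that $g'>0$ on $(y_l,y_c)$ and that $g'<0$ on $(y_c,y_u)$. These hypotheses imply (L), so their theorem follows as printed.

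### 2.2 Reformulation of Model II

**Theorem 2.3** *If (L) holds for $w=1-g$, then Model II has the same global optimal pairs and the same optimal value as*

$$
\max\{f(x,y)\mid f(x,y)+g(y)\le 1,\ x\in X,\ y\in Y\}. \tag{2.2}
$$

*Proof* Read the proof of Theorem 2.1 with $w=1-g$. □

### 2.3 Reformulation of Model III

**Theorem 2.4** *Suppose that Assumption 2.1 holds and that (L) holds for $w=g$. Then $\Phi=\Psi$, so Model III has the same global optimal decisions as*

$$
\min_{x\in X}\ \max_{y\in Y}\{-f(x,y)\mid f(x,y)+g(y)=1\}. \tag{2.3}
$$

*The inner maximizers of (2.3) form the set $S(x)\cap B(x)$. This is all of $S(x)$ if $f(x,\cdot)$ is strictly quasi-concave.*

*Proof* The function $u-g$ is nonnegative at $y_l$ and $y_u$ and nonpositive at $y_c$. So it has zeros $y_1\in[y_l,y_c]$ and $y_2\in[y_c,y_u]$. Take any such pair and put $m:=\max\{u(y_1),u(y_2)\}$.

On $[y_1,y_2]$ we have $u\le m$, because $u=1-f$ is quasi-convex. Outside $(y_1,y_2)$ we have $g\le m$, by monotonicity. Thus $\min\{g,u\}\le m$ on $Y$, with equality at $y_1$ or $y_2$. Therefore $B$ meets $S$, and Lemma 2.1(a) gives

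$$
\Psi(x)=v(x)=\max\{u(x,y_1),u(x,y_2)\} \tag{2.4}
$$

and $\operatorname{argmax}_Bu=S\cap B$. So far (L) has not been used. By Lemma 2.1(b), $m=u\le g$ on $S$, whence $\Phi=\Psi$.

In the strict case, $u<m$ on $(y_1,y_2)$. Each point of $S$ then lies outside this interval, and so satisfies $g\le m=u\le g$. □

The strictness in the last assertion cannot simply be dropped: for $f\equiv\frac12$ we have $S=\{g\ge\frac12\}$ and $B=\{g=\frac12\}$.

We next turn to the regularization. Let $\mathcal F$ be the compact set of triples $z=(x,y_1,y_2)\in X\times[y_l,y_c]\times[y_c,y_u]$ with $f(x,y_i)+g(y_i)=1$ for $i=1,2$. Define

$$
\varphi(z):=\max_{i=1,2}\{-f(x,y_i)\},\qquad
\varphi_k(z):=k^{-1}\ln\big(e^{-kf(x,y_1)}+e^{-kf(x,y_2)}\big).
$$

By (2.4), $\varphi(z)=\Psi(x)-1$ on $\mathcal F$, and every $x\in X$ occurs in some triple. Under Assumption 2.1, problem (2.3) therefore amounts to minimizing $\varphi$ over $\mathcal F$.

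**Theorem 2.5** *Under Assumption 2.1, let $z^k$ minimize $\varphi_k$ over $\mathcal F$ for $k=1,2,\dots$. Then $\varphi(z^k)\le\min_{\mathcal F}\varphi+k^{-1}\ln2$, and every limit point of $(z^k)$ minimizes $\varphi$ over $\mathcal F$.*

*Proof* The sum inside the logarithm lies between $e^{k\varphi}$ and $2e^{k\varphi}$. Hence, for all $z\in\mathcal F$,

$$
\varphi(z^k)\le\varphi_k(z^k)\le\varphi_k(z)\le\varphi(z)+k^{-1}\ln2 .
$$

The last assertion follows because $\mathcal F$ is closed and $\varphi$ is continuous. □

### 2.4 Reformulation of Model IV

**Theorem 2.6** *Under Assumption 2.1, $\Phi=\Psi$, and Model IV has the same global optimal decisions as each of the problems*

$$
\min_{x\in X}\ \max_{y\in Y}\{-f(x,y)\mid g(y)\le f(x,y)\}, \tag{2.5}
$$

$$
\min_{x\in X}\ \max\{-f(x,y_l),-f(x,y_u)\}. \tag{2.6}
$$

*The inner maximizers of (2.5) form the set $S(x)$.*

*Proof* The quasi-convex function $u$ attains its maximum over $Y$ at an endpoint, where $w=1$. Hence $v=\max_Yu=\max\{u(y_l),u(y_u)\}$. On $S$ we obtain $u\le v\le w$, so $S\subset B$. Lemma 2.1(a) now gives $\operatorname{argmax}_Bu=S$ and $\Phi=\Psi=v$. □

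**Theorem 2.7** *Let $x^k$ minimize $\varphi_k(\cdot,y_l,y_u)$ over $X$ for $k=1,2,\dots$. Then every limit point of $(x^k)$ is a global optimal solution of (2.6).*

*Proof* Use the proof of Theorem 2.5 with $X\times\{y_l\}\times\{y_u\}$ in place of $\mathcal F$. □

### 2.5 Necessity of Condition (L)

The reformulations are now proved. It remains to see what happens when Assumption 2.1 holds but (L) does not.

By the monotonicity of $g$, each $y$ with $w(y)<1$ is the start of a segment along which $w$ is nondecreasing and at whose other end $w=1$. This segment ends at $y_c$ if $w=g$, and at $y_l$ or $y_u$ if $w=1-g$. If such a $y$ is a local maximizer, then $w$ is constant on an initial part of the segment. Consequently, (L) fails exactly when $w$ has a *plateau*, that is, a nondegenerate interval on which it equals a constant $c<1$.

The value identities (2.7), (2.26), (2.39) and (2.54) of ZG survive in the presence of plateaus.

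**Theorem 2.8** *Under Assumption 2.1 alone, $\Psi=v$ in all four models.*

*Proof* Models III and IV are covered by (2.4) and the proof of Theorem 2.6. For Models I and II, it suffices by Lemma 2.1(a) to find a point of $S\cap B$. Take $y\in S$ and suppose that $u(y)>w(y)=v$. At the other end of the segment just described, $u\le1=w$. So the segment contains a point $p$ with $u(p)=w(p)\ge w(y)=v$, and $p\in S\cap B$. □

What can fail is the equality $\Phi=v$.

**Theorem 2.9** *Let $g$ be as in Assumption 2.1, and consider Model I, II or III. If (L) fails, there is a $C^\infty$ function $f:\mathbb R^2\to[0,1]$, quasi-concave in $y$, for which the reformulation has a unique optimal decision and this decision is not optimal for the model.*

*Proof* Let $w=c<1$ on $[a,b]$, where $a<b$. Choose a smooth function $\theta:\mathbb R\to[0,1]$ as follows.

- In Models I and II, $\theta$ is a quasi-concave bump with maximum $1$ that vanishes outside $(a,b)$.
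- In Model III, $[a,b]$ lies on one side of $y_c$. Here $\theta$ is monotone, equal to $0$ at the end of $[a,b]$ nearer to $y_c$, and equal to $1$ at the other end.

In either case, $\theta=0$ wherever $w>c$, and $\theta(q)=1$ for some $q\in[a,b]$. Put

$$
t(x):=\sin^2\frac{\pi(x-x_l)}{2(x_u-x_l)},\qquad r(x):=c+\tfrac12(1-c)\,t(x),
$$

$$
u(x,y):=r(x)+(1-c)\big(1-t(x)\big)\theta(y).
$$

Then $0\le u\le1$. The function $f$, which is $u$ in Models I and II and $1-u$ in Model III, is smooth and quasi-concave in $y$.

At every $y$, either $w\le c\le r$ or $u=r$. So $\min\{w,u\}\le r$, with equality where $w=1$. By Theorem 2.8, $\Psi=v=r$, which is strictly increasing on $X$. The unique optimal decision of the reformulation is thus $x_u$ in Models I and II, and $x_l$ in Model III.

On the other hand, $u(x_l,q)=1$ and $w(q)=c=v(x_l)$, so $q\in S(x_l)$. Also, $u(x_u,\cdot)$ is constant. Therefore

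$$
\Phi(x_l)=1>\tfrac12(1+c)=\Phi(x_u).
$$

Thus $x_u$ does not maximize $\Phi$, and $x_l$ does not minimize it. □

For a concrete instance, let $\sigma$ be a nondecreasing $C^1$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take

$$
Y=[-3,3],\qquad g(y)=\tfrac12\big(\sigma(3-|y|)+\sigma(1-|y|)\big).
$$

This $g$ is continuously differentiable on $\mathbb R$, as ZG require, and satisfies Assumption 2.1 with $y_c=0$. It equals $\frac12$ on $[1,2]$, so both $g$ and $1-g$ have a plateau. Theorem 2.9 then refutes Theorems 2.1, 2.3 and 2.4 of ZG as printed. The gap in their proofs is the first strict inequality in each of their formulas (2.6), (2.25) and (2.34), which can fail on a plateau.

## 3 Application to a newsvendor problem

In the example of ZG, $x$ is an order quantity, $y$ is a demand, $X=Y=[200,800]$, and

$$
g(y)=\frac{e^{-(y-500)^2/80000}-e^{-9/8}}{1-e^{-9/8}},\qquad
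f=1-d^2,\qquad d(x,y):=\max\Big\{\frac{x-y}{600},\frac{y-x}{1000}\Big\}.
$$

Here $f$ is concave in $y$, and $g$ is strictly monotone on each side of $500$. Assumption 2.1 and Condition (L) hold, so the correction does not affect this application. The four optimal orders can be found directly.

- **Active retailer (Model I).** We have $f=1$ exactly when $x=y$, and (2.1) then requires $g(y)=1$. The unique optimal order is $500$.

- **Daring retailer (Model II).** For $f=1$, problem (2.2) requires $g(y)=0$. The optimal orders are $200$ and $800$.

- **Passive retailer (Model III).** Let $\tau\approx270.1$ be the unique root in $(0,300)$ of $g(500+\tau)=(\tau/800)^2$. Put $m=(\tau/800)^2$ and $x^*=500-\tau/4$. Then $u(x^*,500\pm\tau)=g(500\pm\tau)=m$, so $v(x^*)=m$ by (2.4). If $x\ne x^*$, one of the points $500\pm\tau$ has $u>g=m$. By Lemma 2.1(b) that point is not in $S(x)$, so $v(x)>m$. Since $\Phi=v$, the unique optimal order is $x^*\approx432.5$.

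- **Apprehensive retailer (Model IV).** Problem (2.6) is solved when $(x-200)/600=(800-x)/1000$. The unique optimal order is $425$.

The numerical orders reported by ZG are $498.9477$, $800$, $431.8985$ and $424.4930$. They approximate these values, but omit the second daring optimum.

## 4 Conclusions

The four reformulations have a common reason: a max–min problem reduces to maximizing $u$ subject to $u\le w$ as soon as its solutions satisfy that inequality. In Models I–III this follows from Condition (L). In Model IV it follows from Assumption 2.1, because $u$ is largest at an endpoint. Model III needs one further comparison, at two crossing points, to pass to the constraint $u=w$.

For $g$ as in Assumption 2.1, Condition (L) is exactly what makes the reformulations of Models I–III valid for all admissible $f$. Without it they still compute the lower level optimal value, but they may select a wrong decision.

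The proofs of Lemma 2.1 and Theorems 2.1 and 2.3 use only continuity, compactness and (L). They therefore apply unchanged to nonempty compact sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$.
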